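\documentclass[onecolumn,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sI}{\mathsf{I}}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newenvironment{pf}{\par\noindent\textit{Proof:} }{\hfill$\blacksquare$\par\medskip}

\title{\LARGE\bf Sensor Scheduling for Linear Systems:\\
An Exponentially Tight Finite-Memory Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to choose one of $N$ sensors at each time so as to minimize the
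cumulative mean-square error of a Kalman filter with positive definite noise
covariances. Maity, Hartman and Baras gave an exact mixed-integer semidefinite
formulation, but its convex relaxation can have an unbounded gap. We give a
linear program with $N^k$ variables per time step whose vertices are schedules
and whose relative gap is at most $C(\rho)(\rho/(1+\rho))^k$. Here $\rho$ is a
normalized optimal average error, maximized over subintervals of the horizon.
The horizon $T$, the dimension $n$ and the sensors enter the gap bound only
through $\rho$, and the plant may be unstable and time-varying. For fixed
$\rho$, a pruning algorithm finds a $(1+\eps)$-optimal schedule in
$Tn^3N^3\exp(O(\eps^{-4}\ln(2/\eps)))$ operations. For fixed $N$, plants that
contract by a fixed factor $\alpha<1$, and a suitably bounded initial
covariance, the linear program finds such a schedule in time $\eps^{-\gamma}$
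times a polynomial in the input size, where $\gamma=\ln N/\ln(1/\alpha^2)$.
For time-varying sensors this exponent is optimal under the strong exponential
time hypothesis.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Prior Work}
When several sensors share a channel or an energy supply, an estimator has to
decide which one to read at each time. For linear Gaussian systems the question
goes back to \citet{meier}. The error covariance does not depend on the measured
values, so the problem is deterministic, but the number of schedules is
exponential in the horizon.

\citet{maity} approach the problem through sensor design. Their Theorem~1 shows
that nothing is lost when the Riccati equations are relaxed to linear matrix
inequalities. For a finite set of sensors the resulting program is still
mixed-integer, as is the exact formulation of \citet{dutta}. To make it convex,
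\citet{maity} allow convex combinations of the sensors' information matrices,
and then recover a schedule by tracking the relaxed covariance. Their Lemma~2
bounds the loss additively. That bound carries a factor $\sqrt n$ and involves
the distance between the relaxed covariances and those of the unknown optimal
schedule, and no parameter of the method drives it to zero. Section~\ref{S:eval}
gives an example in which both the relaxation gap and the approximation ratio
are unbounded.

Greedy methods have guarantees that depend on the instance \citep{chamon}, since
the trace cost lacks the required submodularity \citep{jawaid}. Related static
selection problems admit no constant-factor approximation unless
$\mathrm P=\mathrm{NP}$ \citep{ye,bansal}. Methods with adjustable accuracy
prune the search tree, following relaxed dynamic programming \citep{lincoln}.
The closest such work is by \citet{vitus10,vitus12}, who bound the loss from
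pruning in terms of a peak error covariance. \citet{zhao} use the exponential
forgetting of bounded Riccati trajectories to show that periodic schedules are
nearly optimal on an infinite horizon. They restrict attention to bounded
trajectories, and show that an average-optimal schedule need not be bounded.

Finite windows are a standard tool for partially observed Markov decision
processes. \citet{kara} and \citet{golowich} prove that they are nearly optimal
when the filter is stable, and the latter also give a lower bound under the
exponential time hypothesis. We borrow this point of view. The difficulty in
our setting is that the filter is not uniformly stable over schedules. A
schedule that neglects an unstable mode may look acceptable in every short
window while its true error grows exponentially.

\subsection{Contribution of This Work}
We prove a counterpart of Theorem~1 of \citet{maity} in which the relaxed
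problem is convex for the scheduling problem itself. We keep their model, with
positive definite covariances. The results use one parameter $\rho$, defined in
\eqref{E:rho}. For a time-invariant system whose initial covariance is at most
the process noise covariance, $\rho$ can be taken to be the optimal long-run
error per step, suitably normalized.

First, we show that in every optimal schedule the normalized error over any
interval exceeds $\rho$ times its length by at most $60\rho^2$
(Proposition~\ref{Pr:turnpike}). Thus a peak bound need not be assumed. Second,
we give a linear programming relaxation with memory $k$ whose relative gap is
at most $C(\rho)(\rho/(1+\rho))^k$ and which needs no rounding
(Theorem~\ref{T:main}). The base of the exponential cannot be improved for this
relaxation. Third, for fixed $\rho$ and $\eps$, we show that a pruning
algorithm is $(1+\eps)$-optimal while storing only $O(N)$ partial schedules,
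whatever the dimension and the horizon (Theorem~\ref{T:prune}). Finally, we
prove conditional lower bounds for time-varying sensors (Theorem~\ref{T:hard}).
They determine the exact exponent of $1/\eps$ for contractive systems with a
fixed number of sensors. They also show that the trade-off between $N$ and
$\eps$ in Theorem~\ref{T:prune} has the right form. We know of no earlier
guarantees of these kinds for this problem.

The running times grow exponentially with a polynomial in $\rho$, and we have
not optimized constants. Moreover, $\rho$ measures a trace, so it can grow with
$n$ when most of the state is poorly observed. The bound for contractive
systems does not involve $\rho$.

Section~\ref{S:form} fixes the notation. Section~\ref{S:memory} introduces the
relaxation and bounds its minimizers, Section~\ref{S:main} proves the gap bound,
and Section~\ref{S:DP} treats pruning. Examples and lower bounds are in
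Section~\ref{S:eval}, and Section~\ref{S:concl} lists open questions.

\section{Problem Formulation}\label{S:form}
Consider the plant and sensors
\[
X_{t+1}=A_tX_t+W_t,\qquad Y_t^i=C_t^iX_t+V_t^i,\qquad
i\in\sN\triangleq\{1,\dots,N\},
\]
where $X_t\in\R^n$, $N\ge2$, and $t\in[0,T]$ with $T\ge1$. Intervals of time
are sets of integers. The vectors $X_0$, $W_t$, $V_t^i$ are independent and
Gaussian, with covariances $\Sigma_0,\W,\V^i\succ0$. With
$R_t^i\triangleq(C_t^i)\T(\V^i)^{-1}C_t^i$, put
\[
g_t(i,M)=(M^{-1}+R_t^i)^{-1},\qquad h_t(P)=A_{t-1}PA_{t-1}\T+\W .
\]
Both maps are monotone in the semidefinite order, and for $\chi\ge1$,
\begin{equation}\label{E:scale}
g_t(i,\chi M)\preceq\chi g_t(i,M),\qquad h_t(\chi P)\preceq\chi h_t(P).
\end{equation}
Under a schedule $\sigma:[0,T]\to\sN$, the Kalman filter has error covariance
$P_t(\sigma)=g_t(\sigma(t),M_t)$. Its \emph{priors} are $M_0=\Sigma_0$ and
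$M_t=h_t(P_{t-1}(\sigma))$.

\begin{problem}[Sensor scheduling]\label{P:main}
Minimize $J(\sigma)\triangleq\sum_{t=0}^T\tr P_t(\sigma)$ over all schedules.
\end{problem}
We write $J^*$ for the minimum and call $\sigma$ \emph{$(1+\eps)$-optimal} if
$J(\sigma)\le(1+\eps)J^*$. Throughout, $0<\eps\le1$.

The filter \emph{restarted at} $s\ge0$ is told the state $X_s$. Its covariances
are
\[
P_s^s(\sigma)=0,\qquad
P_t^s(\sigma)=g_t\big(\sigma(t),h_t(P_{t-1}^s(\sigma))\big)\quad(t>s),
\]
so $P_t^s(\sigma)$ depends only on $\sigma(s+1),\dots,\sigma(t)$. For $s<0$ we
set $P_t^s=P_t$. By monotonicity,
\begin{equation}\label{E:mono}
P_t^{s'}(\sigma)\preceq P_t^s(\sigma)\qquad\text{whenever } s\le s'\le t .
\end{equation}

Fix $a>0$ with $\|\W^{-1/2}A_t\|^2\le a$ for all $t$, where $\|\cdot\|$ is the
spectral norm. For $P\succeq0$,
\begin{equation}\label{E:a}
\tr(\W^{-1}A_tPA_t\T)\le a\tr P,\qquad\text{and hence}\qquad
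A_tPA_t\T\preceq(a\tr P)\,\W .
\end{equation}
Our parameter is any number $\rho$ such that
\begin{equation}\label{E:rho}
\rho\ge a\mu,\qquad
\mu\triangleq\max_{0\le s\le e\le T}\ \min_\tau\
\frac1{e-s+1}\sum_{t=s}^e\tr P_t^{s-1}(\tau).
\end{equation}
Note that a different schedule $\tau$ may be used for each interval. We put
$\varphi(x)=x/(1+x)$ and $q=\varphi(\rho)$.

\begin{remark}\label{R:rho}
By \eqref{E:mono}, $\mu\le\max_t\tr P_t(\tau)$ for any one schedule $\tau$, so
any heuristic supplies an admissible $\rho$. Suppose now that the system is
time-invariant and $\Sigma_0\preceq\chi\W$ with $\chi\ge1$. Then
$\mu\le\chi\mu_\infty$, where $\mu_\infty$ is the optimal long-run average of
$\tr P_t$. Indeed, let $v_m$ be the least cost of $m$ steps from the prior $\W$.
Every infinite schedule pays at least $v_m$ on each of
$[1,m],[m+1,2m],\dots$, so $v_m\le m\mu_\infty$. An interval of length $m$ that
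starts at $0$ has optimal cost at most $\chi v_m$ by \eqref{E:scale}.
\end{remark}

For $0<\alpha<1$, we call the system \emph{$\alpha$-contractive} if
$A_t\W A_t\T\preceq\alpha^2\W$ for all $t$ and
$\Sigma_0\preceq\W/(1-\alpha^2)$. This places no restriction on the sensors.

Operation counts refer to arithmetic operations, with the $R_t^i$ given. Each
$P_t^s$ with $s<t$ is a block of the inverse of the joint information matrix of
consecutive states. For rational data it therefore has polynomial bit length,
and our counts become running times after multiplication by a polynomial in the
input size.

\section{Optimal Sensor Schedule}
We relax Problem~\ref{P:main} by telling the estimator of $X_t$ the state
$X_{t-k}$. The relaxed cost is
\[
J_k(\sigma)\triangleq\sum_{t=0}^T\tr P_t^{t-k}(\sigma)\le J(\sigma),
\qquad k\ge1 .
\]
For an arbitrary schedule, $J_k(\sigma)$ can be far smaller than $J(\sigma)$.
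The main task is to show that this does not happen at a minimizer of $J_k$.

\subsection{Finite-Memory Problem}\label{S:memory}
For a word $w\in\sN^k$, let $f_t(w)$ be the value of $\tr P_t^{t-k}$ when the
sensors $w_1,\dots,w_k$ are used at times $t-k+1,\dots,t$. Letters that fall at
negative times are ignored.

\begin{problem}[Relaxation with memory $k$]\label{P:LP}
Solve the linear program
\begin{align*}
\min\ &\sum_{t=0}^T\sum_{w\in\sN^k}f_t(w)\,x_t(w)\\
\text{subject to }\ &\sum_{i\in\sN}x_t(iu)=\sum_{i\in\sN}x_{t+1}(ui),
\qquad u\in\sN^{k-1},\ 0\le t<T,\\
&\sum_{w\in\sN^k}x_0(w)=1,
\end{align*}
with variables $x_t(w)\ge0$.
\end{problem}
Regard $(t,w)$ as an arc from the node $(t,w_1\cdots w_{k-1})$ to the node
$(t+1,w_2\cdots w_k)$. The feasible points are the unit flows through this
layered network, so the vertices are its paths from layer $0$ to layer $T+1$.
Each path spells a schedule $\sigma$ and has cost $J_k(\sigma)$, and every
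schedule occurs. Hence Problem~\ref{P:LP} has the value
$J_k^*\triangleq\min_\sigma J_k(\sigma)$. Computing the $f_t(w)$ along a prefix
tree and finding a shortest path gives an optimal vertex in $O(Tn^3N^k)$
operations.

We begin with the response of the filter to a change of prior. Part (i) of the
next lemma is the usual tangent bound for the concave Riccati map
\citep{vitus12}. Part (ii) is a variant of the forgetting estimate in
\citet[Proposition~1]{zhao} that needs no uniform bound.

\begin{lem}\label{L:sens}
Let $P_u=g_u(\sigma(u),M_u)$ for $u_0\le u\le t$, where $M_{u_0}\succeq\W$ and
$M_{u+1}=h_{u+1}(P_u)$. Put $H_u=P_uM_u^{-1}$ and
$\Phi_{t,j}=H_tA_{t-1}H_{t-1}\cdots A_jH_j$ for $u_0\le j\le t$.
\begin{enumerate}
\item[(i)] If a second filter uses the same sensors on $[j,t]$ and has the
prior $M'_j\preceq(1+x)\W$ with $x\ge0$, then
$P'_t\preceq P_t+x\,\Phi_{t,j}\W\Phi_{t,j}\T$.
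\item[(ii)] If $u_0\le j_1\le t$ and $A_uP_uA_u\T\preceq x_u\W$ for
$j_1\le u<t$, then
\[
\sum_{j=u_0}^{j_1}\Phi_{t,j}\W\Phi_{t,j}\T\preceq
\Big(\prod_{u=j_1}^{t-1}\varphi(x_u)\Big)P_t .
\]
\end{enumerate}
\end{lem}
\begin{pf}
Let $G_u$ be the Kalman gain for the prior $M_u$, so that
$I-G_uC_u^{\sigma(u)}=H_u$. Using this gain with any prior $M'$ gives
$g_u(\sigma(u),M')\preceq H_uM'H_u\T+G_u\V^{\sigma(u)}G_u\T$, with equality at
$M'=M_u$. Therefore
\begin{equation}\label{E:joseph}
g_u(\sigma(u),M')-P_u\preceq H_u(M'-M_u)H_u\T,\qquad H_uM_uH_u\T\preceq P_u .
\end{equation}
Since $M'_j-M_j\preceq x\W$, iterating the first inequality proves (i).

For (ii), put $E_j=\Phi_{t,j}M_j\Phi_{t,j}\T$. By \eqref{E:joseph},
$M_{j+1}\succeq\W+A_jH_jM_jH_j\T A_j\T$, and so
$E_{j+1}\succeq E_j+\Phi_{t,j+1}\W\Phi_{t,j+1}\T$. As $M_{u_0}\succeq\W$, the sum
in (ii) is at most $E_{j_1}$. Next,
\begin{equation}\label{E:phi}
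A_uPA_u\T\preceq x\W\quad\Longrightarrow\quad
A_uPA_u\T\preceq\varphi(x)\,h_{u+1}(P).
\end{equation}
With \eqref{E:joseph}, this gives $E_u\preceq\varphi(x_u)E_{u+1}$ for
$j_1\le u<t$. Finally, $E_t\preceq P_t$.
\end{pf}

The products in Lemma~\ref{L:sens} are controlled by averages alone.

\begin{lem}\label{L:scalar}
Let $b,c_1,\dots,c_m\ge0$ satisfy $\sum_{u=1}^lc_u\le\rho l+b$ for all $l\le m$.
Put $\omega_l=\prod_{u<l}\varphi(c_u)$. Then
\[
\sum_{l=1}^m\omega_l\le1+\rho+\frac b{1+\rho},\qquad
\sum_{l=1}^m\omega_lc_l\le\rho(1+\rho)+2b,\qquad
\omega_{m+1}\le q^{\,m-b/\rho}.
\]
\end{lem}
\begin{pf}
Call the two sums $\Omega$ and $\Omega'$. The weights are nonincreasing and
$\omega_1=1$, so summation by parts gives $\Omega'\le\rho\Omega+b$. Also
$\omega_l/(1+c_l)=\omega_l-\omega_{l+1}$, and these terms sum to at most $1$.
By the Cauchy--Schwarz inequality,
\[
\Omega^2\le\Big(\sum_l\omega_l(1+c_l)\Big)\Big(\sum_l\frac{\omega_l}{1+c_l}\Big)
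\le(1+\rho)\Omega+b .
\]
This gives the first bound, and the second follows from
$\Omega'\le\rho\Omega+b$. For the third, concavity gives
$\ln\varphi(c)\le\ln q+(c-\rho)/(\rho(1+\rho))$. Sum this over
$c_1,\dots,c_m$ and use $1/(1+\rho)\le\ln(1/q)$.
\end{pf}

The argument needs a family of problems that contains $J$, $J_k$ and the
problems in \eqref{E:rho}. A \emph{restart rule} is an interval
$\sK\subseteq[0,T]$ together with a nondecreasing integer function $r$ on $\sK$
such that $\min\sK-1\le r(t)\le t-1$. Its stage costs are
\[
c_t=c_t(\sigma)\triangleq a\tr P_t^{r(t)}(\sigma),\qquad t\in\sK .
\]
Let $j,t\in\sK$ with $1\le j\le t$. If $r(t)<j$, define
$D_{jt}=a\tr(\Phi_{t,j}\W\Phi_{t,j}\T)$, where $\Phi_{t,j}$ is taken along
$\sigma$ for the filter restarted at $r(t)$. Otherwise put $D_{jt}=0$.
Lemma~\ref{L:sens} applies to this filter with $u_0=\max\{r(t)+1,1\}$. In
particular, suppose that $r(t)<j$ and that another filter follows $\sigma$ on
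$[j,t]$ from a prior at most $(1+x)\W$. Then its covariance satisfies
\begin{equation}\label{E:splice}
a\tr P'_t\le c_t+xD_{jt}.
\end{equation}
Thus $S_j(\sigma)\triangleq\sum_{t\in\sK,\,t\ge j}D_{jt}$ measures the price of
joining $\sigma$ at time $j$. On average over $j$, this price is small.

\begin{lem}\label{L:window}
Let $[j_0,j_1]\subseteq\sK$ have $L\ge\rho$ elements, with $j_0\ge1$. Suppose
that $b\ge0$ and $\sum_{u=j_0}^tc_u\le\rho(t-j_0+1)+b$ for all $t\in\sK$ with
$t\ge j_0$. Then $\sum_{j=j_0}^{j_1}S_j(\sigma)\le3\rho L+2b$.
\end{lem}
\begin{pf}
For $u\in\sK$ with $r(t)<u\le t$, we have $a\tr P_u^{r(t)}\le c_u$ by
\eqref{E:mono}. Lemma~\ref{L:sens}(ii) and \eqref{E:a} therefore give, for
$t\ge j_0$,
\[
\sum_{j=j_0}^{\min\{j_1,t\}}D_{jt}\le c_t\prod_{u=j_1}^{t-1}\varphi(c_u),
\]
where the product is $1$ if $t\le j_1$. (If $r(t)\ge j_1$, the left side is
zero.) Let $F=\sum_{t=j_0}^{j_1-1}c_t$. The sequence $c_{j_1},c_{j_1+1},\dots$
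satisfies the hypothesis of Lemma~\ref{L:scalar} with
$b'=b+\rho(L-1)-F\ge0$. Summing over $t$, we obtain
\[
\sum_{j=j_0}^{j_1}S_j(\sigma)\le F+\rho(1+\rho)+2b'
\le\rho(\rho+2L-1)+2b\le3\rho L+2b .
\]
\end{pf}

We can now bound all minimizers. The proof replaces a costly stretch by a
cheaper one, as is customary in turnpike theory \citep{mckenzie}. The two
switching times are chosen by averaging, and the replacement is controlled by
the very constant that we are estimating.

\begin{prop}\label{Pr:turnpike}
Let $\sigma$ minimize $\sum_{t\in\sK}c_t(\sigma)$ for a restart rule $(\sK,r)$.
Then every interval $\sI\subseteq\sK$ satisfies
\[
\sum_{t\in\sI}c_t(\sigma)\le\rho|\sI|+60\rho^2 .
\]
\end{prop}
\begin{pf}
Let $B$ be the maximum of $\sum_{t\in\sI}(c_t-\rho)$ over all restart rules, all
their minimizers and all intervals $\sI\subseteq\sK$. There are finitely many
choices, and we may assume $B>0$. Let $(\sK,r)$, $\sigma$ and $\sI=[s,e]$ attain
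$B$. By maximality, $c_t$ has mean at most $\rho$ on every subinterval of $\sK$
that ends at $s-1$ or starts at $e+1$.

Put $L=\lceil12\rho\rceil$ and $\sK'=[s-L+1,e+L-1]\cap\sK=[s_0,e_0]$. Let $\tau$
be a minimizer for the rule on $\sK'$ with the constant restart time $s_0-1$,
and let $d_t=a\tr P_t^{s_0-1}(\tau)$. By \eqref{E:rho} and the definition of $B$,
\begin{equation}\label{E:tau}
\sum_{t\in\sK'}d_t\le\rho|\sI|+24\rho^2,\qquad
\sum_{t\in\sI'}d_t\le\rho|\sI'|+B\quad\text{for all intervals }\sI'\subseteq\sK'.
\end{equation}
We will twice use the following consequence of the Cauchy--Schwarz inequality.
If nonnegative numbers $x_j$ and $y_j$ have means at most $\bar x$ and $\bar y$,
then $x_jy_j\le\bar x\bar y$ for some $j$.

\emph{Step 1: switching to $\tau$.} We choose $j\in[s_0,s]$ and let $\sigma'$
follow $\sigma$ before $j$ and $\tau$ from $j$ on. Write
$z_t=a\tr P_t^{r(t)}(\sigma')$. We claim that $j$ can be chosen so that
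\begin{equation}\label{E:entry}
\sum_{t=j}^{e_0}\max\{z_t-d_t,0\}\le\Delta_1\triangleq3\rho^2+B/6 .
\end{equation}
If $s_0=\min\sK$, take $j=s_0$. Then $r(t)\ge s_0-1$, and $z_t\le d_t$ by
\eqref{E:mono}.

Otherwise $s_0=s-L+1>\min\sK$. Over $j\in[s_0,s]$, the mean of $c_{j-1}$ is at
most $\rho$. By \eqref{E:tau} and Lemma~\ref{L:window} for the rule on $\sK'$,
the mean of $S_j(\tau)$ is at most $3\rho+2B/L$. Choose $j$ with
$c_{j-1}S_j(\tau)\le\Delta_1$, and let $t\in[j,e_0]$. If $r(t)\ge j$, then again
$z_t\le d_t$. If $r(t)<j$, then
$P_{j-1}^{r(t)}(\sigma')\preceq P_{j-1}^{r(j-1)}(\sigma)$. By \eqref{E:a}, the
filter restarted at $r(t)$ then has a prior at most $(1+c_{j-1})\W$ at time $j$.
So \eqref{E:splice}, applied to $\tau$, gives
$z_t\le d_t+c_{j-1}D_{jt}(\tau)$. Summing over $t$ proves \eqref{E:entry}.

\emph{Step 2: switching back.} We choose $j'\in[e+1,e_0+1]$ and let $\sigma''$
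follow $\sigma'$ before $j'$ and $\sigma$ from $j'$ on. We claim that $j'$ can
be chosen so that
\begin{equation}\label{E:exit}
\sum_{t\in\sK,\,t\ge j'}\big(c_t(\sigma'')-c_t(\sigma)\big)
\le\Delta_2\triangleq3\rho^2+(B+\Delta_1)/4 .
\end{equation}
If $e_0=\max\sK$, take $j'=e_0+1$, and the sum is empty.

Otherwise $e_0=e+L-1<\max\sK$. Over $j'\in[e+1,e+L]$, the mean of $z_{j'-1}$ is
at most $\rho+(B+\Delta_1)/L$ by \eqref{E:tau} and \eqref{E:entry}. The mean of
$S_{j'}(\sigma)$ is at most $3\rho$, by Lemma~\ref{L:window} with $b=0$. Choose
$j'$ with $z_{j'-1}S_{j'}(\sigma)\le\Delta_2$, and let $t\ge j'$. If
$r(t)\ge j'$, the two costs agree. If $r(t)<j'$, then under $\sigma''$ the
filter restarted at $r(t)$ has a prior at most $(1+z_{j'-1})\W$ at time $j'$, as
in Step~1. Now \eqref{E:splice} gives
$c_t(\sigma'')\le c_t(\sigma)+z_{j'-1}D_{j't}(\sigma)$, which proves
\eqref{E:exit}.

\emph{Step 3: comparison.} The stage costs of $\sigma''$ equal those of $\sigma$
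before $j$, and they equal $z_t$ on $[j,j'-1]$. Also
$\sI\subseteq[j,j'-1]\subseteq\sK'$. Since $\sigma$ is a minimizer,
\[
\rho|\sI|+B\le\sum_{t=j}^{j'-1}c_t(\sigma)\le\sum_{t=j}^{j'-1}z_t+\Delta_2
\le\rho|\sI|+24\rho^2+\Delta_1+\Delta_2 .
\]
Hence $B\le\frac{123}{4}\rho^2+\frac{11}{24}B$, and so
$B\le\frac{738}{13}\rho^2<60\rho^2$.
\end{pf}

\subsection{Sensor Scheduling Problem}\label{S:main}
The following theorem says that an optimal solution of the linear program is
nearly optimal for the scheduling problem, and conversely.

\begin{thm}\label{T:main}
Let $\rho$ satisfy \eqref{E:rho} and let $k\ge1$. Let $\sigma$ be the schedule
of an optimal vertex of Problem~\ref{P:LP}, and let $\sigma^*$ solve
Problem~\ref{P:main}. Then
\begin{equation}\label{E:chain}
(1-\eta_k)J(\sigma)\le J_k^*\le J_k(\sigma^*)\le J^*\le J(\sigma),\qquad
\eta_k\triangleq60(1+\rho)^2\Big(\frac{\rho}{1+\rho}\Big)^{k-60\rho}.
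\end{equation}
If the system is $\alpha$-contractive, the same inequalities hold with
$\alpha^{2k}/(1-\alpha^2)$ in place of $\eta_k$.
\end{thm}
\begin{pf}
Only the first inequality needs proof, and we may assume $\eta_k<1$. The
schedule $\sigma$ is a minimizer for the rule $\sK=[0,T]$,
$r(t)=\max\{t-k,-1\}$. Proposition~\ref{Pr:turnpike} gives
$c_t\le\bar c\triangleq\rho(1+60\rho)$. We show by induction on $t$ that
\begin{equation}\label{E:loewner}
P_t(\sigma)\preceq(1-\eta_k)^{-1}P_t^{t-k}(\sigma).
\end{equation}
For $t<k$ the two covariances are equal. Let $t\ge k$ and
$p=a\tr P_{t-k}(\sigma)$. By induction, $p\le\bar c/(1-\eta_k)$. At time $t-k+1$
the true filter has a prior at most $(1+p)\W$. Apply both parts of
Lemma~\ref{L:sens} to the filter restarted at $t-k$, with $u_0=j=j_1=t-k+1$ and
$x_u=c_u$. This gives
\begin{equation}\label{E:onewindow}
P_t(\sigma)\preceq\Big(1+p\prod_{u=t-k+1}^{t-1}\varphi(x_u)\Big)P_t^{t-k}(\sigma).
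\end{equation}
By Proposition~\ref{Pr:turnpike} and Lemma~\ref{L:scalar} with $b=60\rho^2$, the
product is at most $q^{k-1-60\rho}$. Since
$\bar c/q=(1+\rho)(1+60\rho)\le60(1+\rho)^2$, the factor in \eqref{E:onewindow}
is at most $1+\eta_k/(1-\eta_k)$. This proves \eqref{E:loewner}. Taking traces
and summing proves \eqref{E:chain}.

In the contractive case, induction shows that all covariances, restarted or not,
are at most $\W/(1-\alpha^2)$. Thus \eqref{E:onewindow} holds with
$p=x_u=\alpha^2/(1-\alpha^2)$, for which $\varphi(x_u)=\alpha^2$. It follows that
$J(\sigma)\le\big(1+\alpha^{2k}/(1-\alpha^2)\big)J_k^*$, which implies the claim.
\end{pf}

In particular, $\sigma$ is $(1+\eps)$-optimal as soon as
\[
k\ge60\rho+\frac{\ln\big(120(1+\rho)^2/\eps\big)}{\ln(1+1/\rho)} .
\]
For fixed $N$ and $\rho$, this takes
$O\big(Tn^3\eps^{-\ln N/\ln(1+1/\rho)}\big)$ operations. The value of $\rho$ need
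not be known: one can increase $k$ until the computable ratio
$J(\sigma)/J_k^*$ is at most $1+\eps$. For $\alpha$-contractive systems with
fixed $N$ and $\alpha$, the count is
\begin{equation}\label{E:gamma}
O(Tn^3\eps^{-\gamma}),\qquad\gamma\triangleq\frac{\ln N}{\ln(1/\alpha^2)} .
\end{equation}

\begin{remark}
Theorem~\ref{T:main} also tightens the semidefinite relaxation of
\citet[Problem~5]{maity}, which has sensor weights $\theta_t^i$ and covariance
variables $P_t$. Add to it the constraints of Problem~\ref{P:LP}, together with
$\theta_t^i=\sum_{w:\,w_k=i}x_t(w)$ and $\tr P_t\ge\sum_wf_t(w)x_t(w)$. Every
schedule remains feasible, and the value now lies between $(1-\eta_k)J^*$ and
$J^*$.
\end{remark}

\subsection{Dynamic Programming and Optimality Guarantees}\label{S:DP}
When $N$ is large, the $N^k$ words may be too many. Algorithm~\ref{A:prune}
instead keeps a list of partial schedules, each with its cost $\hat J$ and its
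next prior $M$. Its pruning rule is a simple form of the one in
\citet{vitus12}. What is new is the analysis: Proposition~\ref{Pr:turnpike}
justifies a cutoff on the trace, and the cutoff bounds the length of the list
independently of $n$. We set $A_T=0$, which does not affect $J$.

\begin{algorithm}[ht]
\textbf{Input} $\rho$, $\eps$. Set $\nu=120(1+\rho)^2$ and
$\delta=\eps/(61(1+\rho))$.\\
Start with a list that holds the empty schedule, with $\hat J=0$ and $M=\Sigma_0$.\\
\textbf{for} $t=0,\dots,T$
\begin{enumerate}
\item Extend each entry by each $i\in\sN$, and let $P=g_t(i,M)$. Discard the
extension if $a\tr P>\nu$. Otherwise give it the cost $\hat J+\tr P$ and the
prior $h_{t+1}(P)$.
\item Scan the extensions in order of increasing cost. Put one with prior $M$ in
the new list unless that list already holds an entry with prior
$M'\preceq M+\delta\W$.
\end{enumerate}
\textbf{end}\\
\textbf{Output} the cheapest schedule in the list.
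\caption{Pruning with a Trace Cutoff}\label{A:prune}
\end{algorithm}

\begin{thm}\label{T:prune}
Let $\rho$ satisfy \eqref{E:rho}. Then Algorithm~\ref{A:prune} returns a
$(1+\eps)$-optimal schedule. For every integer $k\ge1$, its list never has more
than
\[
\Lambda_k\triangleq N^k(1+4\nu/\delta)^{d^2},\qquad
d\triangleq\min\big\{n,\lfloor\nu(8\nu/\delta)^{2/k}\rfloor\big\},
\]
entries. Consequently, for every $k\ge1$, it uses at most
$Tn^3N^{2k+1}\exp\big(C_\rho\,\eps^{-4/k}\ln(2/\eps)\big)$ operations, where
$C_\rho$ depends only on $\rho$.
\end{thm}
\begin{pf}
\emph{Accuracy.} Let $P_t^*$ and $M_t^*$ be the covariances and priors of an
optimal schedule $\sigma^*$, and put $p_t=a\tr P_t^*$. Define $\xi_0=0$ and
$\xi_{t+1}=\delta+\varphi(p_t)\xi_t$. By Proposition~\ref{Pr:turnpike} with
$r\equiv-1$, Lemma~\ref{L:scalar} applies to the reversed sequence
$p_{t-1},\dots,p_0$ with $b=60\rho^2$. Hence
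\[
\xi_t=\delta\sum_{l=1}^t\prod_{u=t-l+1}^{t-1}\varphi(p_u)
\le\delta\Big(1+\rho+\frac{60\rho^2}{1+\rho}\Big)\le\eps .
\]
We claim that, before round $t$, some entry has $M\preceq(1+\xi_t)M_t^*$ and
$\hat J\le(1+\eps)\sum_{u<t}\tr P_u^*$. This holds for $t=0$. Extend such an
entry by $\sigma^*(t)$. By \eqref{E:scale}, $P\preceq(1+\xi_t)P_t^*$. So
$a\tr P\le2\rho(1+60\rho)\le\nu$, and the extension passes the cutoff and obeys
the cost bound. By \eqref{E:a} and \eqref{E:phi},
\[
h_{t+1}(P)\preceq M_{t+1}^*+\xi_tA_tP_t^*A_t\T
\preceq\big(1+\varphi(p_t)\xi_t\big)M_{t+1}^* .
\]
The new list holds an entry of no greater cost whose prior is at most
$h_{t+1}(P)+\delta\W\preceq(1+\xi_{t+1})M_{t+1}^*$. This proves the claim, and
$t=T+1$ gives the accuracy.

\emph{Length of the list.} After a round $t<k$ there are at most $N^k$ entries.
Let $t\ge k$, and consider a nonempty group of entries that share their last $k$
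sensors. They share the filter restarted at $t-k$, whose matrices we denote by
$M_u,P_u,H_u$ as in Lemma~\ref{L:sens}. Every entry has passed the cutoff in all
rounds so far, so $a\tr P_u\le\nu$ by \eqref{E:mono}. For an entry of the group
with prior $M$, put
\[
Z=\W^{-1/2}\big(M-h_{t+1}(P_t)\big)\W^{-1/2},\qquad
\Gamma=\W^{-1/2}A_t\Phi_{t,t-k+1}\W^{1/2}.
\]
The entry's priors at times $t-k+1$ and $t+1$ are at most $(1+\nu)\W$. By
\eqref{E:mono} and Lemma~\ref{L:sens}(i),
\begin{equation}\label{E:Z}
0\preceq Z\preceq\nu I,\qquad Z\preceq\nu\,\Gamma\Gamma\T .
\end{equation}
Since $M_{t-k+1}=\W$, we can write $\Gamma=\Gamma_t\cdots\Gamma_{t-k+1}$, where
\[
\Gamma_t=\W^{-1/2}A_tH_tM_t^{1/2},\qquad
\Gamma_u=M_{u+1}^{-1/2}A_uH_uM_u^{1/2}\quad(u<t).
\]
By $M_{u+1}\succeq\W$, \eqref{E:joseph} and \eqref{E:a}, each factor has
$\|\Gamma_u\|_F^2\le\nu$. Horn's inequality states that decreasingly ordered
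singular values satisfy $\prod_{i\le j}s_i(UV)\le\prod_{i\le j}s_i(U)s_i(V)$
\citep[Theorem~3.3.4]{horn}. With the arithmetic--geometric mean inequality, it
gives
\[
s_j(\Gamma)^{2j}\le\prod_u\prod_{i\le j}s_i(\Gamma_u)^2\le(\nu/j)^{jk}.
\]
Thus $s_{d+1}(\Gamma)\le\delta/(8\nu)$, where $s_{n+1}=0$.

Let $\Pi$ project onto the first $d$ left singular vectors of $\Gamma$. By
\eqref{E:Z},
\[
\|(I-\Pi)Z\|\le\|(I-\Pi)Z^{1/2}\|\,\|Z^{1/2}\|\le\nu s_{d+1}(\Gamma)\le\delta/8,
\]
and so $\|Z-\Pi Z\Pi\|\le\delta/4$. Two entries of the group satisfy
$\|Z-Z'\|>\delta$, since otherwise the later one would have been pruned. The
matrices $\Pi Z\Pi$ are therefore more than $\delta/2$ apart. They lie in a ball
of radius $\nu$ in a normed space of dimension at most $d^2$. Comparing volumes
shows that there are at most $(1+4\nu/\delta)^{d^2}$ of them. There are at most
$N^k$ groups, which gives $\Lambda_k$.

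Finally, each round takes $O(N\Lambda_k^2n^3)$ operations, and
$d^2\le\nu^2\big(488\nu(1+\rho)\big)^4\eps^{-4/k}$.
\end{pf}

The algorithm does not use $k$, so it enjoys the best of these bounds. For
$k=1$, the degree in $N$ is three for every $\rho$ and $\eps$.

\section{Analytical Evaluations}\label{S:eval}
We test the guarantees on three examples that can be solved by hand.

\emph{Comparison with covariance tracking.} Let $A_t=0$, $\W=\Sigma_0=I$ and
$n=1+m^2$ with $m\ge2$. Take two sensors with
\[
R^1=\operatorname{diag}(0,\kappa I_{m^2}),\qquad
R^2=\operatorname{diag}\big(\kappa,(2m-1)I_{m^2}\big),
\]
and let $\kappa\to\infty$. Sensor~1 gives a covariance whose trace and Frobenius
norm both tend to $1$. For sensor~2 the limits are $m/2$ and $1/2$. Since
$(R^1+R^2)/2\succeq(\kappa/2)I$, the value of the convex relaxation of
\citet{maity} tends to $0$, while $J^*\to T+1$. Their algorithm picks the sensor
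whose covariance is closest to the relaxed one in Frobenius norm. For large
$\kappa$ this is sensor~2, so their approximation ratio tends to $\sqrt{n-1}/2$.
In this example $\rho$ can be arbitrarily small, and Problem~\ref{P:LP} is exact
with $k=1$.

\emph{The rate in Theorem~\ref{T:main}.} Take a scalar plant with $A_t=\alpha$,
$\W=1-\alpha^2$, $\Sigma_0=1$ and $C_t^i=0$. Then $P_t=\mu=1$, and we may take
$\rho=a=\alpha^2/(1-\alpha^2)$, so that $q=\alpha^2$. For $t\ge k$ we have
$P_t^{t-k}=1-q^k$. Hence $J_k^*/J^*\to1-q^k$ as $T\to\infty$, and neither rate
in Theorem~\ref{T:main} can be improved.

\emph{The excess in Proposition~\ref{Pr:turnpike}.} Take $A_t=\W=\Sigma_0=a=1$,
$C_t^i=0$ and $T=2\rho-2$ for an integer $\rho\ge2$. Then $P_t=t+1$ and
$\mu=\rho$. Over the last $\rho-1$ steps, $\sum_t(P_t-\rho)=\rho(\rho-1)/2$. So
the order $\rho^2$ is necessary for large $\rho$.

\subsection{Near-Optimal Running Time}
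We now turn to lower bounds that hold for all deterministic algorithms. The
exponential time hypothesis (ETH) states that, for some $s\in(0,1]$, 3-SAT with
$v$ variables cannot be solved in time $O(2^{sv})$. Its strong form (SETH) states
that for each $\theta<1$ there is a $z$ such that $z$-SAT cannot be solved in
time $O(2^{\theta v})$ \citep{ip}. We also use the fact that a clique of size $p$
cannot be detected in time $f(p)$ times a fixed polynomial, with $f$ computable,
unless $\mathrm{FPT}=\mathrm W[1]$ \citep{df}.

A \emph{test system} has $\ell$ variables with values in $\sN$, and $m\ge1$
tests. Each test reads $\lambda$ bits, each of which is a Boolean function of one
variable. Test $j$ passes if its bits form a pattern in a given set
$\mathsf F_j\subseteq\{0,1\}^\lambda$.

\begin{lem}\label{L:gadget}
Given a test system and a rational $\alpha\in(0,1)$, one can construct an
$\alpha$-contractive instance with $n=2^{\lambda+1}m$, $T=\ell+1$, $A_t=\alpha I$,
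$\W=(1-\alpha^2)I$ and $\Sigma_0=I$ that has the following property. If some
assignment passes all tests, then for every $(1+\eps)$-optimal $\sigma$ the
assignment $(\sigma(1),\dots,\sigma(\ell))$ fails at most
\[
\tfrac14+\eps\,n(T+1)\alpha^{-2T}
\]
tests. The size of the instance and the construction time are at most $N$ times a
polynomial in $n$, $T$, $\log N$ and the bit length of $\alpha$.
\end{lem}
\begin{pf}
Index the coordinates by $(j,\pi,b)$, where $j$ is a test,
$\pi\in\{0,1\}^\lambda$ and $b\in\{0,1\}$. Let $\V^i=I$. Each $C_t^i$ is diagonal,
with the entry $\kappa=\lceil4n(T+1)\alpha^{-2T}\rceil$ on the coordinates that it
\emph{reads} and $0$ elsewhere.
\begin{itemize}
\item At time $0$, every sensor reads the coordinates with $b=0$.
\item At time $t\in[1,\ell]$, sensor $i$ reads $(j,\pi,b)$ exactly when giving the
value $i$ to variable $t$ makes some bit of test $j$ disagree with $\pi$.
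\item At time $T$, every sensor reads $(j,\pi,1)$ for $\pi\in\mathsf F_j$ and
$(j,\pi,0)$ for $\pi\notin\mathsf F_j$.
\end{itemize}
The coordinates evolve independently. Suppose first that readings are noiseless.
At time $t$, a coordinate then has variance $1-\alpha^{2(t-s)}$ if it was last
read at time $s$, and variance $1$ if it has never been read.

Let $\pi^j$ be the pattern that the assignment gives to test $j$. The times in
$[0,\ell]$ at which $(j,\pi,b)$ is read depend only on $(j,\pi\oplus\pi^j,b)$. As
$\pi$ runs over $\{0,1\}^\lambda$, so does $\pi\oplus\pi^j$. The total cost on
$[0,\ell]$ is therefore the same for all schedules.

At time $T$, exactly one of $(j,\pi,0)$ and $(j,\pi,1)$ is unread. If
$\pi\ne\pi^j$, both were read during $[1,\ell]$, at the same times, so the pair's
contribution depends only on $(j,\pi\oplus\pi^j)$. If $\pi=\pi^j$, neither was read
during $[1,\ell]$. This pair contributes $1-\alpha^{2T}$ if test $j$ passes and $1$
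if it fails. The noiseless cost is thus $J^\circ+\alpha^{2T}F(\sigma)$, where
$J^\circ$ is a constant and $F(\sigma)$ is the number of failed tests.

With the actual noise, induction on $t$ shows that each variance is at most $1$
and exceeds its noiseless value by an amount in $[0,\kappa^{-2}]$. If some
assignment passes all tests, then $J^*\le J^\circ+\alpha^{2T}/4$. Also
$J^*\le n(T+1)$. A $(1+\eps)$-optimal $\sigma$ therefore satisfies
\[
J^\circ+\alpha^{2T}F(\sigma)\le J(\sigma)\le J^\circ+\alpha^{2T}/4+\eps\,n(T+1).
\]
\end{pf}

\begin{thm}\label{T:hard}
Consider algorithms that return a $(1+\eps)$-optimal schedule for rational
instances of size $\mathcal S$ with time-varying sensors.
\begin{enumerate}
\item[(i)] Fix $N\ge2$ and a rational $\alpha\in(0,1)$, and let
$\gamma=\ln N/\ln(1/\alpha^2)$. For $\alpha$-contractive systems with $N$ sensors,
time $\eps^{-\gamma}\poly(\mathcal S)$ suffices. Under SETH, time
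$\eps^{-\gamma'}\poly(\mathcal S)$ does not suffice for any $\gamma'<\gamma$.
\item[(ii)] Let $N$ be part of the input. Under ETH there is a $c>0$ such that, for
every integer $k\ge1$, time $O\big(\mathcal S^k\exp(\eps^{-c/k})\big)$ does not
suffice, even when $\rho=1$ satisfies \eqref{E:rho}.
\item[(iii)] Fix a rational $\alpha\in(0,1)$, and let $N$ be part of the input.
Unless $\mathrm{FPT}=\mathrm W[1]$, time $f(\eps)\poly(\mathcal S)$ does not suffice
for $\alpha$-contractive systems, for any computable $f$.
\end{enumerate}
\end{thm}
\begin{pf}
For (i) and (ii) we use Lemma~\ref{L:gadget} with
$\eps=\alpha^{2T}/(2n(T+1))$. If the test system is satisfiable, the returned
assignment fails at most $3/4$ tests, and hence none. Checking this assignment
decides satisfiability.

(i) The upper bound is \eqref{E:gamma}. For the lower bound we may assume
$\gamma'>0$. Choose an integer $\beta$ so large that, with
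$\beta'=\lceil\beta/\log_2N\rceil$,
\[
\theta\triangleq\frac{\gamma'}{\gamma}\cdot\frac{\beta'\log_2N}{\beta}<1 .
\]
Take a $z$-SAT formula with $v$ variables and no repeated clauses. Following a
standard grouping device \citep{lms}, split the variables into blocks of size at
most $\beta$. Represent each block by $\beta'$ variables over $\sN$, using a fixed
surjection $\sN^{\beta'}\to\{0,1\}^\beta$. A clause depends on at most $z\beta'$
new variables, so it is a test on $\lambda=z\beta'\lceil\log_2N\rceil$ of their
binary digits, with repetition allowed. For fixed $z$ we have
$n,\mathcal S\le\poly(v)$, and $\ell=\beta'\lceil v/\beta\rceil$. Since
$\alpha^{-2\gamma}=N$, the running time is
\[
N^{\ell\gamma'/\gamma}\poly(v)\le2^{\theta v}\poly(v).
\]
As $\theta<1$ does not depend on $z$, this contradicts SETH.

(ii) Let $s$ be the constant in ETH, and put $c=s/210$ and
$\ell=\lceil4k/s\rceil\le5k/s$. Split the $v$ variables of a 3-SAT formula into
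$\ell$ blocks. Treat each block as one variable with $N=2^{\lceil v/\ell\rceil}$
values. The $m\le8v^3$ clauses are tests with $\lambda=3$, so $n=16m$. Take
$\alpha=1/n$. Then $a=1/(n^2-1)$ is admissible and $\mu\le n$, so $a\mu\le1$. For
large $v$ we have $n\le v^4$ and
\[
1/\eps=2(T+1)n^{2T+1}\le v^{8\ell+13}\le v^{105k/s}.
\]
Thus $\eps^{-c/k}\le\sqrt v$, while $\mathcal S^k\le2^{sv/4}\poly(v)$. The total
time is $O(2^{sv})$, which contradicts ETH.

(iii) Take a graph with at least one edge, whose vertices are distinct strings in
$\{0,1\}^h$ with $2^h$ less than twice their number. Let $p\ge3$. For each pair
$\{u,u'\}\subseteq\{1,\dots,p\}$, introduce a variable whose value is an oriented
edge. This value labels $u$ and $u'$ with adjacent vertices. The graph has a
$p$-clique exactly when some assignment is \emph{consistent}, meaning that it gives
each $u$ a single label.

For each $u$, each two variables that label $u$, and each $y\in\{0,1\}^h$,
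introduce a test with $\lambda=2$. It passes if the two labels have the same inner
product with $y$ modulo $2$. Then $m\le p^32^{h-1}$ and $n=8m$. A consistent
assignment passes all tests. Any other assignment fails at least
$2^{h-1}\ge\max\{1,m/p^3\}$ tests. Take $\eps=\alpha^{2T}/(16p^3(T+1))$, which
depends only on $p$ because $T=\binom p2+1$. If a $p$-clique exists, then by
Lemma~\ref{L:gadget} the returned assignment fails at most
$1/4+m/(2p^3)<\max\{1,m/p^3\}$ tests, so it is consistent. This decides the clique
problem in time $f(\eps)$ times a fixed polynomial in $p$ and the size of the graph.
\end{pf}

Part (i) shows that, under SETH, Problem~\ref{P:LP} attains the best exponent of
$1/\eps$ on contractive systems. Part (ii) shows that, under ETH, the exponent $4/k$
in Theorem~\ref{T:prune} has the right order in $k$. The instances in part (iii)
satisfy $a\|P_t(\sigma)\|\le\alpha^2/(1-\alpha^2)$ for every schedule, with
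$a=\alpha^2/(1-\alpha^2)$. Unless $\mathrm{FPT}=\mathrm W[1]$, therefore, no
algorithm has the guarantee of Theorem~\ref{T:prune} when the trace in
\eqref{E:rho} is replaced by the spectral norm.

\section{Conclusion}\label{S:concl}
Sensor scheduling with positive definite noise covariances has a linear
programming relaxation whose vertices are schedules and whose gap decays
geometrically in the memory. The rate is set by the optimal average error on
subintervals, and no stability assumption is needed. The key step is that the
minimizers of both the original and the relaxed problem are bounded in terms of
this average. The same bound yields a pruning algorithm whose list length is
bounded in terms of $N$, $\rho$ and $\eps$ alone.

Three questions remain open here. Our proofs use $\W\succ0$ and do not cover
singular process noise. The lower bounds use time-varying sensors. For fixed $N$,
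we have determined the exact exponent of $1/\eps$, under SETH, for contractive
systems but not for the class of systems with a given $\rho$.

\begin{thebibliography}{99}

\bibitem[Bansal and Xu(2026)]{bansal}
Bansal, N. and Xu, Y. (2026). Hardness of A/E-design under partition constraints.
arXiv:2608.05468.

\bibitem[Chamon et~al.(2019)]{chamon}
Chamon, L.~F.~O., Pappas, G.~J. and Ribeiro, A. (2019). Approximate
supermodularity of Kalman filter sensor selection. arXiv:1912.03799.

\bibitem[Downey and Fellows(1995)]{df}
Downey, R.~G. and Fellows, M.~R. (1995). Fixed-parameter tractability and
completeness II: On completeness for W[1]. \emph{Theoretical Computer Science}
141, 109--131.

\bibitem[Dutta et~al.(2023)]{dutta}
Dutta, S., Wilde, N. and Smith, S.~L. (2023). A unified approach to optimally
solving sensor scheduling and sensor selection problems in Kalman filtering.
arXiv:2304.02692.

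\bibitem[Golowich et~al.(2022)]{golowich}
Golowich, N., Moitra, A. and Rohatgi, D. (2022). Planning in observable POMDPs in
quasipolynomial time. arXiv:2201.04735.

\bibitem[Horn and Johnson(1991)]{horn}
Horn, R.~A. and Johnson, C.~R. (1991). \emph{Topics in Matrix Analysis}.
Cambridge University Press.

\bibitem[Impagliazzo and Paturi(2001)]{ip}
Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences} 62, 367--375.

\bibitem[Jawaid and Smith(2015)]{jawaid}
Jawaid, S.~T. and Smith, S.~L. (2015). Submodularity and greedy algorithms in
sensor scheduling for linear dynamical systems. \emph{Automatica} 61, 282--288.

\bibitem[Kara and Y\"uksel(2020)]{kara}
Kara, A.~D. and Y\"uksel, S. (2020). Near optimality of finite memory feedback
policies in partially observed Markov decision processes. arXiv:2010.07452.

\bibitem[Lincoln and Rantzer(2006)]{lincoln}
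Lincoln, B. and Rantzer, A. (2006). Relaxing dynamic programming.
\emph{IEEE Transactions on Automatic Control} 51, 1249--1260.

\bibitem[Lokshtanov et~al.(2011)]{lms}
Lokshtanov, D., Marx, D. and Saurabh, S. (2011). Known algorithms on graphs of
bounded treewidth are probably optimal. In \emph{ACM--SIAM Symposium on Discrete
Algorithms}.

\bibitem[Maity et~al.(2021)]{maity}
Maity, D., Hartman, D. and Baras, J.~S. (2021). Sensor scheduling for linear
systems: A covariance tracking approach. arXiv:2110.08924.

\bibitem[McKenzie(1976)]{mckenzie}
McKenzie, L.~W. (1976). Turnpike theory. \emph{Econometrica} 44, 841--865.

\bibitem[Meier et~al.(1967)]{meier}
Meier, L., Peschon, J. and Dressler, R. (1967). Optimal control of measurement
subsystems. \emph{IEEE Transactions on Automatic Control} 12, 528--536.

\bibitem[Vitus et~al.(2010)]{vitus10}
Vitus, M.~P., Zhang, W., Abate, A., Hu, J. and Tomlin, C.~J. (2010). On sensor
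scheduling of linear dynamical systems with error bounds. In \emph{American
Control Conference}.

\bibitem[Vitus et~al.(2012)]{vitus12}
Vitus, M.~P., Zhang, W., Abate, A., Hu, J. and Tomlin, C.~J. (2012). On efficient
sensor scheduling for linear dynamical systems. \emph{Automatica} 48, 2482--2493.

\bibitem[Ye et~al.(2020)]{ye}
Ye, L., Woodford, N., Roy, S. and Sundaram, S. (2020). On the complexity and
approximability of optimal sensor selection and attack for Kalman filtering.
arXiv:2003.11951.

\bibitem[Zhao et~al.(2013)]{zhao}
Zhao, L., Zhang, W., Hu, J., Abate, A. and Tomlin, C.~J. (2013). On the optimal
solutions of the infinite-horizon linear sensor scheduling problem.
arXiv:1312.0157.

\end{thebibliography}
\end{document}
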